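\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\en}[1]{\langle #1\rangle}

\begin{document}

\title{Secure Degrees of Freedom of the Two-User Fading Multiple-Access Wiretap Channel for Every Pair of State Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Ma, Xiao, Tang and Fan introduced a multiple-access wiretap channel whose Markov state is known to both receivers and reaches the two transmitters after delays $d_1\ge d_2$, and studied how the delays affect secrecy. We settle this question at high signal-to-noise ratio for the non-degraded single-antenna Gaussian fading channel with state feedback only. We assume that the gains are bounded away from zero and infinity and form a stationary mixing Markov chain with a bounded transition density. The secure degrees of freedom region is determined for every pair of delays. It depends only on whether each delay is zero, positive and finite, or infinite. The six resulting regions have maximum sums $2/3$, $5/8$, $1/2$, $6/13$, $3/7$ and $0$. In particular, the sum is $5/8$ when one transmitter knows the current state and the other learns it late. Linear schemes with at most $13$ slots, combined with random binning, achieve all vertices, and the converses hold for arbitrary nonlinear stochastic encoders.
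\end{abstract}

\section{Introduction}

The users of a wireless up-link can hide their messages by jamming an eavesdropper. To spare the legal receiver they must shape the jamming signals according to the channel state information (CSI). The users are at different locations and have separate feedback links, so one may hold fresh CSI while another holds stale CSI or none. It is therefore natural to ask how much secrecy each combination of delays allows.

The wiretap channel is due to Wyner \cite{Wy}, and its Gaussian multiple-access version to Tekin and Yener \cite{TY}. Without secrecy, Markov channels with delayed CSI were solved by Viswanathan \cite{vis} for one transmitter and by Basher et al.\ \cite{bash} for two transmitters with unequal delays. Dai et al.\ \cite{dai} joined these models into the multiple-access wiretap channel (MAC-WT) with delayed feedback. They gave inner and outer bounds, with and without output feedback, and evaluated them for a degraded fading channel, including the cases $d_1=d_2$ and $d_2=0$. With state feedback only, the secrecy rates of their degraded example stay bounded as the power $\mathcal P$ grows.

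For non-degraded channels the secrecy rate can grow as a multiple of $\frac12\log\mathcal P$. This multiple is called the secure degrees of freedom (s.d.o.f.). With perfect CSI at both transmitters, Xie and Ulukus \cite{XU1,XU2} found the s.d.o.f.\ region for almost all constant gains, and its maximum sum is $2/3$. Mukherjee et al.\ \cite{MXU} treated fading, and also transmitters that know the current legal channel but not the eavesdropper's. Without any CSI, the aligned image set bound of Davoodi and Jafar \cite{DJ} forces the s.d.o.f.\ to zero.

Delayed CSI lies between these extremes. Building on \cite{MAT}, Yang et al.\ \cite{Yang} solved the case of a single multi-antenna transmitter. Separate transmitters are harder, because neither can reconstruct what a receiver has observed. Zaidi et al.\ \cite{Zaidi} overcame this with output feedback. Lashgari et al.\ proved converses for separate transmitters with delayed CSI, for the X-channel \cite{LAS} and for a wiretap channel with a jammer and no eavesdropper CSI \cite{LA}, but these converses assume linear encoders.

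In this paper we determine the s.d.o.f.\ region of the two-user MAC-WT for all state feedback delays $d_1,d_2\in\{0,1,2,\dots,\infty\}$, with no restriction on the encoders. The timing and the secrecy criterion are those of the state feedback model in \cite{dai}. We replace its finite state alphabet by bounded fading with a bounded transition density, an assumption of the kind used in \cite{DJ,MXU}. The answer is Table \ref{tab}. Its first and last rows are the known extremes described above. The four rows between them are the contribution of this paper, and the main difficulty lies in the three in which the transmitters have different kinds of CSI.

The converse has two ingredients. The first is that a receiver facing unpredictable gains can recover both inputs down to some resolution, while its output has full entropy below that resolution. For linear codes, the corresponding division of the time slots appears in \cite{LAS}. We obtain it for general codes by counting collisions, as in \cite{DJ} and in Kaufman's proof of Marstrand's projection theorem \cite{Kau}. This argument fails when one transmitter knows the current gains. The second ingredient is to run two copies of the less informed transmitter, one heard by each receiver, and to cancel the better informed transmitter between the two outputs. The cancellation is the one behind Ruzsa's triangle inequality \cite{Ruz}. It leaves a virtual channel to which the first ingredient applies.

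Logarithms are to base $2$, and $S^i=(S_1,\dots,S_i)$ is empty for $i\le0$. Section \ref{s2} gives the model and the results, Section \ref{s3} gives an example, and Section \ref{s4} is a summary. The proofs are in the appendices.

\section{Definitions and the Main Results}\label{s2}

\subsection{Channel Model}

At time $i$ the legal receiver and the eavesdropper observe
\begin{equation}\label{model}
Y_i=h_{1,i}X_{1,i}+h_{2,i}X_{2,i}+N_{Y,i},\qquad
Z_i=g_{1,i}X_{1,i}+g_{2,i}X_{2,i}+N_{Z,i}.
\end{equation}
All quantities are real, and the noises are i.i.d.\ standard Gaussian. The state $S_i=(h_{1,i},h_{2,i},g_{1,i},g_{2,i})$ is known to both receivers. We assume that, for a constant $B\ge1$ not depending on the power,
\begin{itemize}
\item[(S1)] $\{S_i\}$ is a stationary Markov chain, mixing in the sense of ergodic theory;
\item[(S2)] every gain has absolute value in $[1/B,B]$;
\item[(S3)] given $S_{i-1}$, the state $S_i$ has a density on $\mathbb R^4$ bounded by $B$.
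\end{itemize}

\subsection{Code Description}

Transmitter $j\in\{1,2\}$ holds a uniform message $W_j$ and private randomness, together denoted by $M_j$. The variables $M_1$, $M_2$, the state sequence and the noises are mutually independent. A code of length $N$ has inputs
\begin{equation}
X_{j,i}=f_{j,i}(M_j,S^{i-d_j}),\qquad \frac1N\sum_{i=1}^N E[X_{j,i}^2]\le\mathcal P .
\end{equation}
Thus $d_j=0$ means instantaneous CSI and $d_j=\infty$ means no CSI. We label the users so that $d_1\ge d_2$. The decoder estimates $W=(W_1,W_2)$ from $(Y^N,S^N)$.

A pair $(R_1,R_2)$ is achievable if there are codes whose rates tend to $(R_1,R_2)$, while the average error probability and $\frac1N I(W;Z^N,S^N)$ tend to zero. The s.d.o.f.\ region $\mathcal D(d_1,d_2)$ is the closure of the set of limits
\[
(r_1,r_2)=\lim_{\mathcal P\to\infty}\frac{(R_1(\mathcal P),R_2(\mathcal P))}{\frac12\log\mathcal P}
\]
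of achievable pairs.

\subsection{Main Results}

Let $\mathcal D^*(d_1,d_2)$ be the set of nonnegative pairs satisfying the inequalities in the appropriate row of Table \ref{tab}.

\begin{table}[htb]
\centering
\caption{The regions $\mathcal D^*(d_1,d_2)$}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|l|l|l|c}
Row & Delays & Inequalities & Nonzero vertices & Maximum sum\\ \hline
1 & $d_1=d_2=0$ & $2r_1+r_2\le1$, \ $r_1+2r_2\le1$ & $(\frac12,0),(\frac13,\frac13),(0,\frac12)$ & $2/3$\\ \hline
2 & $1\le d_1<\infty$, $d_2=0$ & those of Row 1, \ $7r_1+6r_2\le4$ & $(\frac12,0),(\frac25,\frac15),(\frac14,\frac38),(0,\frac12)$ & $5/8$\\ \hline
3 & $d_1=\infty$, $d_2=0$ & $2(r_1+r_2)\le1$ & $(\frac12,0),(0,\frac12)$ & $1/2$\\ \hline
4 & $1\le d_2\le d_1<\infty$ & $13(r_1+r_2)\le6$, & $(\frac37,0),(\frac4{13},\frac2{13})$, & $6/13$\\
 & & $14r_1+11r_2\le6$, \ $11r_1+14r_2\le6$ & $(\frac2{13},\frac4{13}),(0,\frac37)$ & \\ \hline
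5 & $d_1=\infty$, $1\le d_2<\infty$ & $7(r_1+r_2)\le3$, \ $4r_1+5r_2\le2$ & $(\frac37,0),(\frac17,\frac27),(0,\frac25)$ & $3/7$\\ \hline
6 & $d_1=d_2=\infty$ & $r_1+r_2\le0$ & none & $0$
\end{tabular}
\end{table}

\begin{theorem}\label{T1}
Under (S1)--(S3), $\mathcal D^*(d_1,d_2)\subseteq\mathcal D(d_1,d_2)$ for all $0\le d_2\le d_1\le\infty$.
\end{theorem}

\begin{IEEEproof}
For each vertex we construct a linear scheme in which artificial noise fills the signal space of the eavesdropper. A transmitter with delayed CSI uses it in two ways. It sends combinations that are new to the legal receiver but add nothing to the eavesdropper's observations. It also reuses, as keys, combinations of its own noise that the legal receiver has learned. The details are in Appendix \ref{appA}.
\end{IEEEproof}

\begin{theorem}\label{T2}
Under (S1)--(S3), $\mathcal D(d_1,d_2)\subseteq\mathcal D^*(d_1,d_2)$ for all $0\le d_2\le d_1\le\infty$. The bounds of Rows 1--3 remain valid if transmitter $2$ knows all of $S^N$ in advance.
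\end{theorem}

\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

\begin{corollary}\label{C1}
Under (S1)--(S3), the s.d.o.f.\ region of the channel (\ref{model}) with state feedback is given by Table \ref{tab} for every pair of delays.
\end{corollary}

\section{A Markov Fading Example}\label{s3}

Consider a non-degraded analogue of the two-state example in \cite{dai}. A stationary Markov chain switches between a good mode and a bad mode, with switching probabilities in $(0,1)$. Given the modes, all gains are independent. They are uniform on $[1,2]$ in the good mode and on $[\frac14,\frac12]$ in the bad mode. The gains reveal the mode, so (S1)--(S3) hold with $B=256$.

Corollary \ref{C1} shows that the channel memory does not affect the s.d.o.f.\ region. Along $d_1=d_2=d$, the maximum sum falls from $2/3$ at $d=0$ to $6/13$ for every finite $d\ge1$. Along $d_1=d$, $d_2=0$, it falls only to $5/8$. In both cases the limit as $d\to\infty$ exceeds the value at $d=\infty$, since interleaving makes arbitrarily old CSI useful.

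A single delayed feedback link raises the maximum sum from $0$ to $3/7$, and a second one adds only $3/91$. With a single delayed link, the user without CSI can reach $3/7$, whereas the user with CSI can reach only $2/5$. Thus, if only one user has a message and only one delayed link is available, the link should go to the user who is jamming.

\section{Summary}\label{s4}

We have found the s.d.o.f.\ region of the two-user single-antenna MAC-WT for every pair of state feedback delays, under (S1)--(S3). Short linear schemes with outer binning are optimal among all codes in this sense. The converse uses the bounded density in an essential way, so it does not cover a fixed finite state alphabet. The capacity at finite power and the case of more than two users are not addressed.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{T1}}\label{appA}

Subsection \ref{A1} defines linear schemes, Subsection \ref{A2} constructs them, and Subsection \ref{A3} turns them into secure codes. By time sharing it suffices to achieve the vertices in Table \ref{tab}.

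\subsection{Basic notations and definitions}\label{A1}

A scheme has $T$ slots. Transmitter $1$ has $K_1$ message symbols, written $w$, and noise symbols, written $m$. Transmitter $2$ has $K_2$ message symbols $v$ and noise symbols $n$. Each input is a linear form in the sender's symbols, with bounded coefficients. In slot $t$ the coefficients of transmitter $j$ may depend on the states of slots $1,\dots,t$ if $d_j=0$, on those of slots $1,\dots,t-1$ if $1\le d_j<\infty$, and on no state if $d_j=\infty$.

Until Subsection \ref{A3} we omit the receiver noise and rescale the outputs:
\[
Y_t=X_{1,t}+\alpha_tX_{2,t},\qquad Z_t=X_{1,t}+\beta_tX_{2,t},\qquad
\alpha_t=\frac{h_{2,t}}{h_{1,t}},\quad \beta_t=\frac{g_{2,t}}{g_{1,t}},\quad \gamma_t=\frac{\beta_t}{\alpha_t}.
\]
The scheme is \emph{valid} if, for Lebesgue almost all states,
\begin{itemize}
\item[(i)] $Y^T$ determines all message symbols;
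\item[(ii)] in the linear map from the symbols to $Z^T$, the message columns lie in the span of the noise columns.
\end{itemize}
For (ii) it suffices to find some $Z_t$ that determine the others and that, when the messages are zero, are an invertible function of the noise symbols. We may assume that the $\gamma_t$ are distinct and that any given nonzero polynomial in them does not vanish.

\subsection{Encoding and decoding schemes}\label{A2}

In Schemes 1--3 we have $d_2=0$. We put $X_{1,t}=a_t$ and $X_{2,t}=b_t/\alpha_t$, so that $Y_t=a_t+b_t$ and $Z_t=a_t+\gamma_tb_t$.

\subsubsection*{Scheme 1 (Rows 1 and 3)}
These are short versions of the alignment schemes in \cite{XU1,MXU}. Let $a_t=m+\gamma_tw$ and $b_t=n+v/\gamma_t$. Then
\[
Y_t=(m+n)+\gamma_tw+v/\gamma_t,\qquad Z_t=(m+v)+\gamma_t(n+w).
\]
With $T=3$ this is valid and gives $(\frac13,\frac13)$. With $w=0$ and $T=2$ it gives $(0,\frac12)$. The choice $a=(m,m+w)$, $b=(n,n)$ gives $(\frac12,0)$, since $Y_2-Y_1=w$ and the noise part of $Z_t$ is $m+\gamma_tn$. In the last two schemes transmitter $1$ uses no CSI, so they serve Rows 1--3.

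\subsubsection*{Scheme 2 (Row 2, the point $(\frac25,\frac15)$)}
In slots $1,2,3$ send
\[
(a_1,a_2,a_3)=(m,\,m+w_1,\,m+w_2),\qquad b_t=n_1+\gamma_tn_2+\gamma_t^2v .
\]
Let $c=(\gamma_2-\gamma_3,\gamma_3-\gamma_1,\gamma_1-\gamma_2)$. With sums over $s\le3$ we have $\sum c_s=\sum c_s\gamma_s=0$. Put $f=\sum c_sa_s$ and $q=\sum c_s\gamma_sb_s$. In slots $t=4,5$ send $a_t=f$ and $b_t=q/\gamma_t$.

Then $Z_4=Z_5=\sum c_sZ_s$. For $t\le3$ the noise part of $Z_t$ is $m+\gamma_tn_1+\gamma_t^2n_2$, so (ii) holds. From $Y_4,Y_5$ the receiver finds $f$ and $q$. It therefore knows
\[
f=c_2w_1+c_3w_2,\qquad \textstyle\sum c_s\gamma_sY_s-q=c_2\gamma_2w_1+c_3\gamma_3w_2,
\]
which give $w_1,w_2$. Removing these from $Y^3$ leaves three values of $(m+n_1)+\gamma_tn_2+\gamma_t^2v$, which give $v$.

\subsubsection*{Scheme 3 (Row 2, the point $(\frac14,\frac38)$)}
Put $w_3=-w_1-w_2$. For $j=1,2,3$ send
\[
(a_{2j-1},a_{2j})=(m_j,m_j+w_j),\qquad (b_{2j-1},b_{2j})=(n_j,n_j+v_j).
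\]
Write $\rho_j=\gamma_{2j-1}$ and $\sigma_j=\gamma_{2j}$, and define
\[
f=\sum_j(\rho_ja_{2j}-\sigma_ja_{2j-1}),\qquad
p=\sum_j(\rho_jb_{2j-1}-\sigma_jb_{2j}),\qquad
q=\sum_j\rho_j\sigma_jv_j .
\]
In slots $t=7,8$ send $a_t=f$ and $b_t=p+q/\gamma_t$. Then $Z_t=(f+q)+\gamma_tp$, where
\[
f+q=\sum_j(\rho_jZ_{2j}-\sigma_jZ_{2j-1}),\qquad p=\sum_j(Z_{2j-1}-Z_{2j}).
\]
The noise part of $(Z_{2j-1},Z_{2j})$ is an invertible function of $(m_j,n_j)$, so (ii) holds.

From $Y^6$ the receiver knows every $m_j+n_j$ and $w_j+v_j$. From $Y_7,Y_8$ it knows $q$ and
\[
f+p=\sum_j\big[(\rho_j-\sigma_j)(m_j+n_j)+\rho_j(w_j+v_j)-(\rho_j+\sigma_j)v_j\big].
\]
Hence it knows $\sum v_j$, $\sum(\rho_j+\sigma_j)v_j$ and $\sum\rho_j\sigma_jv_j$. The determinant of this system is a nonzero polynomial, because at $\sigma_j=\rho_j$ it is twice a Vandermonde determinant. The receiver thus finds all $v_j$, and then all $w_j$.

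\subsubsection*{Scheme 4 (Row 5)}
The three-slot retransmission pattern in this scheme and the next comes from \cite{GMK}. For $j=1,2$ let $k_j=\alpha_{2j}n_{2j}-\alpha_{2j-1}n_{2j-1}$, and send
\begin{align*}
X_1^7&=(m_1,\ m_1+w_1,\ m_2,\ m_2+w_2,\ w_3,\ w_3,\ 0),\\
X_2^7&=(n_1,\ n_2,\ n_3,\ n_4,\ k_1+v_1,\ k_2+v_2,\ \beta_5X_{2,5}-\beta_6X_{2,6}).
\end{align*}
Transmitter $1$ uses no CSI. The receiver obtains $Y_{2j}-Y_{2j-1}=k_j+w_j$. From $Y_5-Y_6$ and $Y_7$ it obtains $k_1+v_1$ and $k_2+v_2$, and then $w_3$. So (i) holds if $v_1=v_2=0$, which gives $(\frac37,0)$, or if $w_1=w_2=0$, which gives $(\frac17,\frac27)$.

For (ii), note that $Z_7=\beta_7(Z_5-Z_6)$. Suppose the messages and $Z^6$ are zero. Then $k_j=0$ and $\beta_{2j}n_{2j}=\beta_{2j-1}n_{2j-1}$. Since $\gamma_{2j}\ne\gamma_{2j-1}$, all six noise symbols vanish.

For $(0,\frac25)$, delete slots $3$ and $4$, set $k_2=w_1=0$, and make $w_3$ a noise symbol. The receiver decodes $v_1,v_2$ as before. If the messages and $Z_1,Z_2,Z_5,Z_6$ are zero, then $w_3=0$ and $k_1=0$, so all four noise symbols vanish.

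\subsubsection*{Scheme 5 (Row 4)}
By Scheme 4 and symmetry, only $(\frac4{13},\frac2{13})$ remains. Let $\sum'$ run over $t=1,2,3$ and $\sum''$ over $t=4,5,6$. In slots $t\le6$ send $X_{1,t}=m_t$ and $X_{2,t}=n_t$, subject to $\sum'n_t=\sum''m_t=0$. There are ten free noise symbols. In slot $7$ send
\[
\textstyle X_{1,7}=\sum'm_t/\beta_t=\sum'Z_t/\beta_t,\qquad X_{2,7}=\sum''\beta_tn_t=\sum''Z_t .
\]
Then $Z_7$ is a function of $Z^6$. The receiver now shares $k_1,k_2$ with transmitter $1$ and $l_1,l_2$ with transmitter $2$, where
\begin{align*}
k_1&=\textstyle\sum'm_t/\alpha_t=\sum'Y_t/\alpha_t, &
k_2&=\textstyle X_{1,7}-\alpha_7\sum''\gamma_tm_t=Y_7-\alpha_7\sum''\gamma_tY_t,\\
l_1&=\textstyle\sum''\alpha_tn_t=\sum''Y_t, &
l_2&=\textstyle\alpha_7X_{2,7}-\sum'n_t/\gamma_t=Y_7-\sum'Y_t/\beta_t .
\end{align*}
For $j=1,2$ put $s=5+3j$. In slots $s,s+1,s+2$ the transmitters send, respectively,
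\[
(k_j+w_j,\ \ w_j',\ \ X_{1,s}/\beta_s-X_{1,s+1}/\beta_{s+1})\qquad\text{and}\qquad(l_j+v_j,\ \ l_j+v_j,\ \ 0).
\]
The values $Y_s/\alpha_s-Y_{s+1}/\alpha_{s+1}$ and $Y_{s+2}$ give $X_{1,s}$ and $X_{1,s+1}$. The receiver then finds $w_j,w_j',v_j$.

For (ii), note that $Z_{s+2}=Z_s/\beta_s-Z_{s+1}/\beta_{s+1}$. Suppose the messages and the ten outputs $Z^6,Z_8,Z_9,Z_{11},Z_{12}$ are zero. Then all four keys vanish, $X_{1,7}=X_{2,7}=0$, and $m_t=-\beta_tn_t$ for $t\le6$. Consequently
\[
\textstyle\sum'n_t=\sum'\gamma_tn_t=\sum'n_t/\gamma_t=0,\qquad \sum''m_t=\sum''\gamma_tm_t=\sum''m_t/\gamma_t=0 .
\]
Both are nonsingular systems of Vandermonde type, so all noise symbols vanish.

\subsection{Equivocation analysis}\label{A3}

We show that a valid scheme achieves $(K_1/T,K_2/T)$ on the noisy channel (\ref{model}). Let $d\ge1$ be an integer at least as large as each finite delay. A frame of $dT$ channel uses carries $d$ interleaved copies of the scheme, with the slots of each copy spaced $d$ apart. All required states then arrive in time. By (S3) the states in a frame have a joint density, so (i) and (ii) hold almost surely.

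Let the symbols be independent Gaussians of variance $c\mathcal P$, where the constant $c>0$ is small enough that the average power is at most $\mathcal P/10$. Write $\mathbf w,\mathbf v,\mathbf Y,\mathbf Z,\mathbf S$ for the message symbols, outputs and states of a frame. For a matrix $A$, the ratio $\log\det(I+c\mathcal PAA^{\top})/\log\mathcal P$ tends to the rank of $A$, and it is uniformly bounded when $A$ is bounded. By (i), (ii) and dominated convergence, the quantities
\begin{equation}\label{mis}
I(\mathbf w;\mathbf Y|\mathbf v,\mathbf S),\quad I(\mathbf v;\mathbf Y|\mathbf w,\mathbf S),\quad I(\mathbf w,\mathbf v;\mathbf Y|\mathbf S),\quad I(\mathbf w,\mathbf v;\mathbf Z|\mathbf S),
\end{equation}
divided by $\frac12\log\mathcal P$, tend to $dK_1$, $dK_2$, $d(K_1+K_2)$ and $0$.

Code over $J$ frames with independent Gaussian codebooks for $\mathbf w$ and $\mathbf v$, and draw the noise symbols afresh in each frame. Each message has a bin of $2^{J\tau}$ codewords, from which one is chosen uniformly, where $\tau=\lceil I(\mathbf w,\mathbf v;\mathbf Z|\mathbf S)\rceil+1$. If $K_j=0$, the codewords of user $j$ are empty and are not decoded. By (S1), the per-frame information densities form stationary ergodic integrable sequences. The usual threshold decoder for the multiple-access channel therefore has vanishing error probability when the codebook rates lie strictly inside the pentagon defined by the first three terms of (\ref{mis}).

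Let $\imath_1,\imath_2,\imath_{12}$ be the information densities of $\mathbf w^J$, $\mathbf v^J$ and $(\mathbf w^J,\mathbf v^J)$ with $\mathbf Z^J$, given $\mathbf S^J$. The leakage is at most the divergence between the law of $\mathbf Z^J$ given the messages, codebooks and states, and its law given the states only. As in \cite{HK}, apply Jensen's inequality to the codewords that were not sent. The expected divergence is then at most
\[
E\log\big(1+2^{\imath_1-J\tau}+2^{\imath_2-J\tau}+2^{\imath_{12}-2J\tau}\big)
\le2+\sum_{\imath\in\{\imath_1,\imath_2,\imath_{12}\}}E(\imath-J\tau)^+ .
\]
This is $o(J)$ by the $L^1$ ergodic theorem. By Markov's inequality, some pair of codebooks meets the error, leakage and power requirements together. Binning costs $\tau=o(\log\mathcal P)$ bits per user and frame. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{appB}

Subsection \ref{B1} reduces the channel to an integer model and proves Row 1. Subsection \ref{B2} proves two lemmas on resolution and Row 6. Subsection \ref{B3} proves Rows 2 and 3. Subsections \ref{B4} and \ref{B5} prove Rows 4 and 5. The notation of Appendix \ref{appA} is no longer in force.

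\subsection{Basic notations and definitions}\label{B1}

Let $L=\lceil\frac12\log\mathcal P\rceil\ge2$. Fix an achievable pair and put $R=R_1+R_2$. Take a code whose rates are within $1$ of $(R_1,R_2)$ and for which $H(W|Y^N,S^N)\le N$ and $I(W;Z^N|S^N)\le N$. All implied constants below depend only on $B$. We write
\[
p\lesssim q\quad\text{if}\quad p\le q+O(\sqrt L\log L),
\]
and $p\approx q$ if this holds in both directions.

\subsubsection*{1) Integer inputs and outputs}
Write $\lfloor X_{j,i}\rfloor=2^LT_{j,i}+\bar X_{j,i}$ with $T_{j,i}\in\mathbb Z$ and $\bar X_{j,i}\in\{0,\dots,2^L-1\}$. As in \cite{DJ}, put
\[
\bar Y_i=\lfloor h_{1,i}\bar X_{1,i}+h_{2,i}\bar X_{2,i}\rfloor,\qquad
\bar Z_i=\lfloor g_{1,i}\bar X_{1,i}+g_{2,i}\bar X_{2,i}\rfloor .
\]
An integer variable with second moment $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. By the power constraint and concavity, the array $T=(T_{j,i})$ has entropy $O(N)$. The integer $\bar Z_i-\lfloor Z_i-2^L\sum_jg_{j,i}T_{j,i}\rfloor$ has bounded second moment. Hence
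\[
I(W;\bar Z^N|S^N)\le I(W;Z^N|S^N)+H(T)+H(\bar Z^N|Z^N,T,S^N)=O(N).
\]
Next, $Y_i-2^L\sum_jh_{j,i}T_{j,i}-\bar Y_i$ equals $N_{Y,i}$ plus a bounded term, and the noises are independent of the messages, inputs and states. Thus $I(W;Y^N|\bar Y^N,T,S^N)=O(N)$, and so $H(W|\bar Y^N,S^N)=O(N)$.

From now on we drop the bars. The letters $X_1,X_2,Y,Z$ denote the integer sequences of length $N$, and $X=(X_1,X_2)$. These inputs obey the same delay constraints as the original ones. We use the abbreviations
\[
\en{A|A'}=\tfrac1NH(A|A',S^N),\qquad \en{A;A'|A''}=\tfrac1NI(A;A'|A'',S^N),
\]
and say that $A'$ \emph{determines} $A$ if $\en{A|A'}\approx0$. Given $S^N$, the pairs $(W_1,X_1)$ and $(W_2,X_2)$ are independent, and
\begin{equation}\label{code}
\en{W_j}\approx R_j,\qquad \en{W|Y}\approx0,\qquad \en{W;Z}\approx0 .
\end{equation}
In particular,
\begin{equation}\label{sec}
\en{A}\approx\en{A|W}\quad\text{whenever $Z$ determines $A$.}
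\end{equation}

\subsubsection*{2) Levels}
A \emph{level sequence} is any random $\kappa\in\{0,\dots,L\}^N$. Its entropy is at most $N\log(L+1)$. Conditioning on a bounded number of level sequences therefore changes a bracket by $O(\log L)$, and we do this freely. Put
\[
|\kappa|=\frac1N\sum_iE\kappa_i,\qquad [A]_\kappa=\big(\lfloor A_i/2^{\kappa_i}\rfloor\big)_{i\le N},
\]
where pairs are treated coordinatewise. We use two rules.
\begin{itemize}
\item[(L1)] If $A$ is an integer sequence and $\kappa\le\kappa'$, then $[A]_\kappa$ determines $[A]_{\kappa'}$, and $\en{[A]_\kappa|[A]_{\kappa'}}\lesssim|\kappa'|-|\kappa|$.
\item[(L2)] Any two of $[X_1]_\kappa,[X_2]_\kappa,[Y]_\kappa$ determine the third. The same holds with $Z$ in place of $Y$.
\end{itemize}
Rule (L1) counts the missing binary digits. Rule (L2) follows from (S2), because $[Y_i]_{\kappa_i}-\sum_jh_{j,i}[X_{j,i}]_{\kappa_i}$ is bounded. Given the state and the levels, both rules also hold for each symbol separately, with error $O(1)$.

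\subsubsection*{3) Elementary bounds}
Put
\[
x_j=\en{X_j|W},\qquad y=\en{Y|W},\qquad z=\en{Z}.
\]
By independence, $\en{W_j|X_j}=\en{W_j|X}\le\en{W_j|Y}\approx0$. Together with (\ref{code}) and the fact that $Y_i$ takes $O(2^L)$ values, this gives
\begin{equation}\label{basic}
\en{X_j}\approx x_j+R_j,\qquad y+R\approx\en{Y}\lesssim L,\qquad z\lesssim x_1+x_2 .
\end{equation}
By (L2) with $\kappa=0$ and independence,
\begin{equation}\label{us}
\begin{gathered}
u_1:=\en{X_1;Y|W}\approx y-x_2,\qquad u_2:=\en{X_2;Y|W}\approx y-x_1,\\
u_0:=\en{X_2;Z}\approx z-x_1-R_1 ,
\end{gathered}
\end{equation}
and likewise $\en{X_1;Z}\approx z-x_2-R_2$. These four quantities are nonnegative, so (\ref{basic}) yields
\begin{equation}\label{row1}
R_1\lesssim x_2\lesssim y,\qquad R_2\lesssim x_1\lesssim y .
\end{equation}
Since $y\lesssim L-R$, Row 1 follows on dividing by $L$ and letting $\mathcal P\to\infty$.

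\subsection{The resolution at which a receiver sees the inputs}\label{B2}

We shall consider outputs $V_i=\lfloor c_i\cdot\xi_i\rfloor$, where $\xi_i\in\{0,\dots,2^L-1\}^2$ and $c_i$ is one of
\begin{equation}\label{cs}
(h_{1,i},h_{2,i}),\qquad(g_{1,i},g_{2,i}),\qquad(g_{2,i}h_{1,i},\,-h_{2,i}g_{1,i}).
\end{equation}
For nonzero $e\in\mathbb Z^2$, the form $c_i\cdot e$ is affine in one of the four gains, with slope at least $\|e\|_\infty/B$ in absolute value. By (S2) and (S3), with $C=16B^5$,
\begin{equation}\label{ball}
\Pr\{|c_i\cdot e|<1\mid S^{i-1}\}\le C/\max(1,\|e\|_\infty)\qquad\text{for all }e\in\mathbb Z^2 .
\end{equation}

\begin{lemma}\label{L1}
Let $\xi=(\xi_1,\dots,\xi_n)$ and $V=(V_1,\dots,V_n)$ be as above, and let $\Theta$ take finitely many values. Let $c_1,\dots,c_n$ be functions of a random element $\Sigma$ such that, for all $e_1,\dots,e_n\in\mathbb Z^2$,
\begin{equation}\label{balls}
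\Pr\{|c_i\cdot e_i|<1\text{ for all }i\}\le\prod_i C/\max(1,\|e_i\|_\infty).
\end{equation}
Put $\Delta=I(\xi,\Theta;\Sigma)$. Then there is a function $\kappa\in\{0,\dots,L\}^n$ of $(\xi,\Theta)$ such that
\[
H(V|\Theta,\Sigma)\ge\sum_iE\kappa_i+H([\xi]_\kappa|\Theta,\kappa)-2\Delta-n\log(18C(L+1)).
\]
\end{lemma}

\begin{IEEEproof}
Let $\pi_\theta$ be the law of $\xi$ given $\Theta=\theta$. Let $p(x,\theta,\Sigma)$ be the $\pi_\theta$-measure of the inputs that give the same output as $x$. Let $\bar p(x,\theta)$ be its mean under the marginal law of $\Sigma$.

Data processing for relative entropy gives
\[
-E\log p(\xi,\Theta,\Sigma)-H(V|\Theta,\Sigma)\le I(\xi;\Sigma|\Theta)\le\Delta .
\]
The ratio $p/\bar p$ has mean one under the product of the laws of $(\xi,\Theta)$ and $\Sigma$. The Donsker--Varadhan inequality therefore gives $E\log(p/\bar p)\le\Delta$ under the true law. Hence
\begin{equation}\label{col}
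H(V|\Theta,\Sigma)\ge-E\log\bar p(\xi,\Theta)-2\Delta .
\end{equation}

For $k\in\{0,\dots,L\}^n$ let $\mathcal N_k(x)=\{x':\|x_i'-x_i\|_\infty<2^{k_i}\text{ for all }i\}$. Each $x'$ lies in $\mathcal N_k(x)$ for a smallest $k$, and for this $k$ we have $\max(1,\|x'_i-x_i\|_\infty)\ge2^{k_i-1}$. By (\ref{balls}),
\begin{equation}\label{mx}
\bar p(x,\theta)\le(2C)^n\sum_k2^{-\sum_ik_i}\pi_\theta(\mathcal N_k(x))
\le(2C(L+1))^n\max_k2^{-\sum_ik_i}\pi_\theta(\mathcal N_k(x)).
\end{equation}
Let $\kappa(x,\theta)$ be the lexicographically first maximizer.

The values of $[x]_k$ partition the inputs into cells. Let $q_{k,\theta}([x]_k)$ be $9^{-n}$ times the $\pi_\theta$-measure of the cells whose indices differ from $[x]_k$ by at most one in each of the $2n$ coordinates. Then $q_{k,\theta}$ has total mass at most one, and $\pi_\theta(\mathcal N_k(x))\le9^nq_{k,\theta}([x]_k)$. By Gibbs' inequality,
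\[
-E\log\pi_\Theta(\mathcal N_\kappa(\xi))\ge H([\xi]_\kappa|\Theta,\kappa)-n\log9 .
\]
Combining this with (\ref{col}) and (\ref{mx}) proves the lemma.
\end{IEEEproof}

By successive conditioning, (\ref{ball}) implies (\ref{balls}) with $n=N$. If $d_1=d_2=\infty$, then $(X,W)$ is independent of $\Sigma=S^N$. Lemma \ref{L1} with $V=Y$ and $\Theta=W$, followed by (L1) and (L2), gives
\[
y\gtrsim|\kappa|+\en{[X]_\kappa|W}\gtrsim\en{Z|W}\approx z .
\]
With $V=Z$ and constant $\Theta$ it gives $z\gtrsim\en Y\approx y+R$ in the same way. Hence $R\approx0$, which is Row 6.

For delayed CSI we apply Lemma \ref{L1} one symbol at a time.

\begin{lemma}\label{L2}
Let $M$ be independent of $S^N$, and let each $\xi_i$ be a function of $(M,S^{i-1})$. Let $\Theta$ be a finite-valued function of $(M,\kappa^\circ)$, where $\kappa^\circ$ is a level sequence, possibly constant. Then there is a level sequence $\lambda$ such that
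\[
\en{[\xi]_\lambda|V,\Theta}=O(\log L),\qquad \en{V|\Theta}\ge|\lambda|+\nu-O(\log L),
\]
where $\nu=\frac1N\sum_i\nu_i$ and $\nu_i=H([\xi_i]_{\lambda_i}|V^{i-1},\Theta,\lambda_i,S^{i-1})\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_i=I(\xi_i,V^{i-1},\Theta;S_i|S^{i-1})$. Then $\Delta_i\le I(M,\kappa^\circ;S_i|S^{i-1})$, so
\[
\sum_i\Delta_i\le I(M,\kappa^\circ;S^N)\le N\log(L+1).
\]
Given $S^{i-1}$, apply Lemma \ref{L1} with $n=1$, $\Sigma=S_i$ and side information $(V^{i-1},\Theta)$. This yields $\lambda_i$ with
\begin{equation}\label{one}
H(V_i|V^{i-1},\Theta,S^i)\ge E\lambda_i+\nu_i-2\Delta_i-O(\log L).
\end{equation}
Replacing $S^i$ by $S^N$ lowers the sum of the left sides by
\[
\sum_i\sum_{k>i}I(V_i;S_k|V^{i-1},\Theta,S^{k-1})=\sum_kI(V^{k-1};S_k|\Theta,S^{k-1})\le\sum_k\Delta_k .
\]
This proves the second claim. Given $[\xi_i]_{\lambda_i}$, $\lambda_i$ and $S_i$, the output $V_i$ takes $O(2^{\lambda_i})$ values. By the chain rule and (\ref{one}),
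\begin{align*}
H([\xi_i]_{\lambda_i}|V^i,\Theta,\lambda_i,S^i)&\le\nu_i+E\lambda_i+O(1)-H(V_i|V^{i-1},\Theta,\lambda_i,S^i)\\
&\le2\Delta_i+O(\log L).
\end{align*}
Summing over $i$ proves the first claim.
\end{IEEEproof}

\subsection{Two copies of transmitter $1$}\label{B3}

Let $\mu$ be a level sequence such that $Z$ determines $D=(D_1,D_2)$, where $D_j=[X_j]_\mu$. For Rows 2 and 3 we take $\mu\equiv L$, so that $D$ is constant. The general case is needed for Row 5. A subscript $D$ on a bracket, or on $x_j,y,z$, means further conditioning on $(D,\mu)$.

Put $A_j=(W_j,X_j)$. Let $\tilde A_1=(\tilde W_1,\tilde X_1)$ be a conditionally independent copy of $A_1$ given $(D_1,\mu,A_2,S^N)$. Put $\tilde W=(\tilde W_1,W_2)$, and let $\tilde Y,\tilde Z$ be the outputs for the inputs $(\tilde X_1,X_2)$. The system with tildes has the same law as the original one, jointly with $(D,\mu,S^N)$.

Given $\mu$, each $D_j$ is a function of $A_j$. Hence
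\[
\en{A_1;A_2}_D\le\en{A_1;A_2|\mu}\approx0,\qquad \en{\tilde A_1;A_1,A_2}_D=\en{\tilde A_1;A_2}_D\approx0 .
\]
So $A_1,\tilde A_1,A_2$ may be treated as independent given $D$. Since $Z$ determines $D$, we also have $\en{W}_D\approx R$ and $\en{W;Z}_D\approx0$. As in (\ref{basic}) and (\ref{us}), it follows that
\begin{equation}\label{condb}
\en{\tilde Y}_D\approx y_D+R,\qquad z_D\lesssim x_{1,D}+x_{2,D},\qquad \en{X_2;\tilde Y|\tilde W}_D\approx y_D-x_{1,D}.
\end{equation}

Define the virtual output
\[
V_i=\lfloor g_{2,i}h_{1,i}X_{1,i}-h_{2,i}g_{1,i}\tilde X_{1,i}\rfloor .
\]
It has the third form in (\ref{cs}) and does not involve transmitter $2$. It differs from $g_{2,i}Y_i-h_{2,i}\tilde Z_i$ by a bounded amount, so $(Y,\tilde Z)$ determines $V$. Therefore
\[
y_D+z_D\ge\en{Y,\tilde Z|W}_D\gtrsim\en{V|W}_D+\en{Y|X_1,\tilde X_1,W}_D\approx\en{V|W}_D+x_{2,D},
\]
and by (\ref{condb}),
\begin{equation}\label{ruz}
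\en{V|W}_D\lesssim y_D+x_{1,D}.
\end{equation}

For any level sequence $\kappa$, put $F=[X_1]_\kappa$, $\tilde F=[\tilde X_1]_\kappa$ and $K=[X_2]_\kappa$. Independence, (L2) and secrecy give
\begin{equation}\label{mask}
\en K_D\approx\en{[Z]_\kappa|X_1}_D\le\en{[Z]_\kappa}_D\approx\en{[Z]_\kappa|W}_D\lesssim\en{F|W}_D+\en{K|W}_D .
\end{equation}

\textbf{Proof of $7r_1+6r_2\le4$ for $d_1\ge1$ (Row 2):}

Take $\mu\equiv L$ and drop the subscript. The copy can then be produced by running encoder $1$ on an independent copy $\tilde M_1$ of $M_1$. Apply Lemma \ref{L2} to $V$, with $\xi=(X_1,\tilde X_1)$, $M=(M_1,\tilde M_1,W_2)$ and $\Theta=W$. Call the resulting level sequence $\kappa$. By (\ref{ruz}),
\begin{equation}\label{vk}
|\kappa|\lesssim y+x_1,\qquad \en{F,\tilde F|Y,\tilde Z,W}\approx0 .
\end{equation}
Given $S^N$, both $(X_1,W)\to X_2\to\tilde Z$ and $\tilde X_1\to(X_2,W)\to Y$ are Markov chains. Hence
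\begin{align}
\en{F|Y,W}&\approx\en{F;\tilde Z|Y,W}\lesssim\en{X_1,X_2,W;\tilde Z}=u_0,\label{f1}\\
\en{\tilde F|\tilde Z,W}&\approx\en{\tilde F;Y|\tilde Z,W}\lesssim\en{\tilde X_1,X_2;Y|W}=u_2.\label{f2}
\end{align}
By (\ref{f1}), $\en{F|W}\lesssim u_1+u_0$. Since $(F,Y)$ determines $K$, also $\en{K|W}\lesssim u_2+u_0$. Then (\ref{mask}) gives
\begin{equation}\label{kb}
\en K\lesssim u_1+u_2+2u_0 .
\end{equation}
Secrecy of the copied system gives $\en{\tilde Z;\tilde W_1|W}=\en{\tilde Z;\tilde W_1|W_2}\approx0$. Together with (\ref{f2}) and the independence of $\tilde W_1$ and $W$, this yields
\begin{equation}\label{fw}
\en{\tilde F;\tilde W}\approx\en{\tilde F;\tilde W_1}\le\en{\tilde F,\tilde Z;\tilde W_1|W}\lesssim u_2 .
\end{equation}
Now
\begin{align*}
y+R\approx\en{\tilde Y}&\stackrel{(a)}\lesssim|\kappa|+\en{[\tilde Y]_\kappa|\tilde F}+\en{[\tilde Y]_\kappa;\tilde F}\\
&\stackrel{(b)}\lesssim|\kappa|+\en K+\en{\tilde F;\tilde W}+\en{\tilde X_1;\tilde Y|\tilde W}\\
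&\stackrel{(c)}\lesssim y+x_1+2(u_0+u_1+u_2),
\end{align*}
where (a) uses (L1), (b) uses (L2) and the chain rule, and (c) uses (\ref{vk}), (\ref{kb}) and (\ref{fw}).

By (\ref{basic}) and (\ref{us}), $u_0+u_1\lesssim y-R_1$ and $u_2\approx y-x_1$. Thus $R+2R_1+x_1\lesssim4y$. Since $R_2\lesssim x_1$ and $y\lesssim L-R$, we obtain $7R_1+6R_2\lesssim4L$. With (\ref{row1}) this proves Row 2.

\begin{lemma}\label{L3}
If $d_1=\infty$ and $Z$ determines $D=[X]_\mu$, then $R\lesssim\en{Y|W,D}$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{L1} to $V$, with $n=N$, $\xi=(X_1,\tilde X_1)$, $\Theta=(W_1,D_1,\mu)$ and $\Sigma=(S^N,A_2)$. Since $d_1=\infty$, the pair $A_1$ is independent of $\Sigma$, so $I(A_1,\mu;\Sigma)\le H(\mu)$. By the construction of the copy,
\[
I(\tilde A_1;\Sigma|A_1,\mu)\le I(\tilde A_1;\Sigma,A_1|D_1,\mu)=I(A_1;\Sigma|D_1,\mu)\le H(\mu).
\]
Hence $\Delta\le2N\log(L+1)$. The lemma gives a level sequence $\kappa$ with
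\begin{equation}\label{vlow}
\en{V|W}_D\ge\tfrac1NH(V|\Theta,\Sigma)\gtrsim|\kappa|+\en{F,\tilde F|W}_D\approx|\kappa|+\en{F|W}_D+\en{\tilde F}_D .
\end{equation}
By independence and (\ref{mask}), $\en{K;\tilde W}_D\approx\en{K;W}_D\lesssim\en{F|W}_D$. Using (\ref{condb}), (L1) and (L2), we get
\begin{align*}
y_D+R&\lesssim|\kappa|+\en{[\tilde Y]_\kappa|K}_D+\en{[\tilde Y]_\kappa;K}_D\\
&\lesssim|\kappa|+\en{\tilde F}_D+\en{K;\tilde W}_D+\en{X_2;\tilde Y|\tilde W}_D\\
&\lesssim|\kappa|+\en{\tilde F}_D+\en{F|W}_D+y_D-x_{1,D}\ \lesssim\ 2y_D ,
\end{align*}
where the last step uses (\ref{vlow}) and (\ref{ruz}). Thus $R\lesssim y_D\le\en{Y|W,D}$.
\end{IEEEproof}

With $\mu\equiv L$, Lemma \ref{L3} gives $R\lesssim y\lesssim L-R$, which is Row 3. The proofs of Rows 1--3 never used the causality of transmitter $2$. This establishes the last sentence of Theorem \ref{T2}.

\subsection{Both delays positive}\label{B4}

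Assume $d_1,d_2\ge1$, possibly infinite. Apply Lemma \ref{L2} with $\xi=X$ and $M=(M_1,M_2)$, first to $Y$ with $\Theta=W$ and then to $Z$ with constant $\Theta$. We obtain level sequences $\lambda,\mu$ and numbers $\nu,\nu'\ge0$ such that $U=[X]_\lambda$ and $D=[X]_\mu$ satisfy
\begin{equation}\label{two}
\en{U|Y,W}\approx0,\qquad|\lambda|+\nu\lesssim y,\qquad\en{D|Z}\approx0,\qquad|\mu|+\nu'\lesssim z .
\end{equation}
Let $\sigma=\min(\lambda,\mu)$, taken at each time, and put
\begin{gather*}
Q=(Q_1,Q_2)=[X]_\sigma,\qquad G=(D,[Z]_\sigma),\\
a=|\sigma|,\qquad b=|\mu|,\qquad \delta=\en{D_1}+\en{D_2}\approx\en D,\qquad \hat y=\en{Y,D|W}.
\end{gather*}
Here $Q$ determines $D$, and $(U,D)$ determines $Q$. Hence $\hat y\approx\en{Y,Q|W}$.

\subsubsection*{1) Bounds on $\hat y$}
The pair $(Y,W)$ determines $U$. Given $U$, the sequence $Q_1$ costs at most $|\lambda|-a$ by (L1), and then $(Y,Q_1)$ determines $Q_2$. So $\hat y\lesssim y+|\lambda|-a$, and by (\ref{two}),
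\begin{equation}\label{e1}
\hat y+a+\nu\lesssim2y .
\end{equation}
Also $\hat y+R\approx\en{Y,D}\approx\en{Y,Q}$. By (L1) and (L2),
\begin{equation}\label{e2}
\hat y+R\lesssim\delta+b,\qquad \hat y+R\lesssim\en Q+a .
\end{equation}

\subsubsection*{2) Bounds from the independence of the transmitters}
Let $\{j,k\}=\{1,2\}$. Suppose that $X_j$ determines $A$, that each of $X_k$ and $\Gamma$ determines $A'$, and that $(\Gamma,X_k)$ determines $A$. Then
\[
\en\Gamma\approx\en{A'}+\en{\Gamma|A'}\gtrsim\en{A'}+\en{\Gamma|X_k}\gtrsim\en{A'}+\en A ,
\]
and the same holds given $W$. Taking $\Gamma=(Y,Q)$ given $W$, then $\Gamma=Z$, and then $\Gamma=G$, we obtain
\begin{equation}\label{sep}
x_j+\en{Q_k|W}\lesssim\hat y,\qquad x_j+R_j+\en{D_k}\lesssim z,\qquad\en{Q_j}+\en{D_k}\lesssim\en G .
\end{equation}
Each of $Z$ and $Q$ determines $G$. By (\ref{sec}), $\en G\lesssim\en{Q_1|W}+\en{Q_2|W}$, and similarly $\en{D_j}\lesssim\en{Q_j|W}$. Sum each inequality in (\ref{sep}) over $j$ and use $z\lesssim x_1+x_2$. This gives
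\begin{equation}\label{e3}
z+\en G\lesssim2\hat y,\qquad R+\delta\lesssim z,\qquad\en Q+\delta\lesssim2\en G .
\end{equation}
The first two inequalities in (\ref{sep}) also give $R_j+\en{D_k}\lesssim x_k\lesssim\hat y-\en{D_j}$, that is,
\begin{equation}\label{e4}
R_j+\delta\lesssim\hat y .
\end{equation}

\subsubsection*{3) A lower bound on $\en G$}
Let $H'$ denote entropy given $(S^N,\lambda,\mu)$, and let $G_i=(D(i),[Z_i]_{\sigma_i})$, where $D(i)$, $U(i)$ and $Q(i)$ are the pairs at time $i$. By the chain rule, $H'(G)=N(\phi+\psi)$, where
\[
\phi=\frac1N\sum_iH'(D(i)|G^{i-1}),\qquad\psi=\frac1N\sum_iH'([Z_i]_{\sigma_i}|D(i),G^{i-1}).
\]
Write $D^i=(D(1),\dots,D(i))$. By further conditioning and (L1),
\begin{align*}
N\psi&\ge\sum_iH'(Z_i|D^i,Z^{i-1})-Na\\
&=H'(Z,D)-\sum_iH'(D(i)|D^{i-1},Z^{i-1})-Na\ \ge\ H'(Z)-N\nu'-Na .
\end{align*}
So $\psi\gtrsim b-a$ by (\ref{two}). Next let $\Gamma_i=(Y_i,G_i)$. Given the levels, $Q(i)$ is a function of $(D(i),U(i))$. By (L1) and (L2),
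\[
H'(\Gamma_i|\Gamma^{i-1},W)\le H'(D(i)|G^{i-1})+H'(U(i)|Y^{i-1},W)+E\sigma_i+O(1).
\]
Summing over $i$ gives $\hat y\lesssim\phi+\nu+a$. Hence
\begin{equation}\label{e5}
\en G\gtrsim\hat y+b-2a-\nu .
\end{equation}

\subsubsection*{4) Elimination}
Put $s=(z+b)/2$. Since $b\lesssim z$, we have $b\lesssim s\lesssim2z-b$. We claim that
\begin{align}
\hat y+2R&\lesssim2s,\label{g1}\\
2s&\lesssim\hat y+2a+\nu,\label{g2}\\
2R+s&\lesssim2\hat y+a,\label{g3}\\
R_j+R&\lesssim s.\label{g4}
\end{align}
Inequality (\ref{g1}) adds the first bound in (\ref{e2}) to the second in (\ref{e3}). Inequality (\ref{g2}) combines (\ref{e5}) with the first bound in (\ref{e3}). For (\ref{g3}), use (\ref{e2}) and (\ref{e3}) to get
\[
2(\hat y+R)-a-b\lesssim\en Q+\delta\lesssim2\en G\lesssim4\hat y-2z .
\]
Inequality (\ref{g4}) adds (\ref{e4}) to the first bound in (\ref{e2}).

Add (\ref{g1})--(\ref{g4}) with weights $(3,1,4,0)$, and again with weights $(0,1,1,3)$. By (\ref{e1}),
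\[
14R\lesssim6\hat y+6a+\nu\lesssim12y,\qquad3R_j+5R\lesssim3\hat y+3a+\nu\lesssim6y .
\]
Since $y\lesssim L-R$, we get $13R\lesssim6L$ and $3R_j+11R\lesssim6L$. This is Row 4.

\subsection{One delayed link and one absent link}\label{B5}

Let $d_1=\infty$ and $d_2\ge1$. All bounds of Subsection \ref{B4} hold, and Lemma \ref{L3} applies to the sequence $D$ defined there. By that lemma and (\ref{sec}), $R\lesssim\hat y-\delta$. With (\ref{e2}) this gives
\begin{equation}\label{h1}
2R\lesssim b .
\end{equation}
By (\ref{g2}), (\ref{e1}) and $a\le|\lambda|\lesssim y$,
\[
4R\lesssim2s\lesssim\hat y+2a+\nu\lesssim3y\lesssim3(L-R).
\]
Hence $7R\lesssim3L$.

For the second inequality of Row 5 we show that
\begin{equation}\label{h2}
x_1+z\lesssim2y .
\end{equation}
Start with $\kappa^0\equiv L$. Given $\kappa^m$, apply Lemma \ref{L2} to $Y$ with $\xi=X$, $M=(M_1,M_2)$ and $\Theta=(W,[X_1]_{\kappa^m},\kappa^m)$. This choice of $\Theta$ is allowed because the whole sequence $X_1$ is a function of $M_1$. Call the result $\lambda^m$, and put $\kappa^{m+1}=\min(\kappa^m,\lambda^m)$. By the first claim of Lemma \ref{L2},
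\[
\en{[X]_{\kappa^{m+1}}|Y,W}\le\en{[X]_{\kappa^m}|Y,W}+O(\log L),
\]
with a constant that does not depend on $m$.

The numbers $|\kappa^m|$ are nonincreasing and lie in $[0,L]$. So some $m<\lceil\sqrt L\rceil$ satisfies $|\kappa^m|-|\kappa^{m+1}|\le\sqrt L$. Put $\kappa=\kappa^m$. The accumulated error is $O(\sqrt L\log L)$, so $(Y,W)$ determines $[X]_\kappa$. By the second claim of Lemma \ref{L2},
\[
|\kappa|\lesssim|\lambda^m|\lesssim\en{Y|W,[X_1]_\kappa}\approx y-\en{[X_1]_\kappa|W}.
\]
Moreover $\en{[X_2]_\kappa|W}\approx\en{[X_2]_\kappa;Y|W}\lesssim u_2$. By (L1) and (L2),
\[
z\approx\en{Z|W}\lesssim|\kappa|+\en{[X_1]_\kappa|W}+\en{[X_2]_\kappa|W}\lesssim y+u_2\approx2y-x_1 ,
\]
which is (\ref{h2}).

Finally, (\ref{row1}), (\ref{h1}) and $b\lesssim z$ give
\[
R_2+2R\lesssim x_1+z\lesssim2y\lesssim2(L-R),
\]
that is, $4R_1+5R_2\lesssim2L$. This proves Row 5 and completes the proof of Theorem \ref{T2}.

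\end{document}
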